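# THE CRITICAL SHIFT FOR GLOBAL NEWTON METHODS ON UNIFORMLY MONOTONE SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the shifted Newton iteration $u_{k+1}=u_k-(\sigma I+g'(u_k))^{-1}g(u_k)$, where $g$ is uniformly monotone in the 2-norm and has a Lipschitz Jacobian, both constants being scaled to one. Let $q=(29+\sqrt{41})/20$. With a constant shift $\sigma\ge1$, the iteration converges in every dimension if the initial residual is at most $c\sigma^q$, where $c$ is an absolute constant. The exponent is sharp. For each $\varepsilon>0$ and all large $\sigma$ we construct a smooth system, of dimension depending only on $\varepsilon$, on which the iteration cycles with residual $\sigma^{q+\varepsilon}$. Consequently, a shift equal to a large multiple of the $p$-th power of the residual, refreshed whenever the residual has been halved, is globally convergent on this class if and only if $p\ge(29-\sqrt{41})/40=0.5649\ldots$.

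**AMS subject classifications.** 65H10, 47H05

## 1. Introduction.

Let $g:\mathbb R^d\to\mathbb R^d$ be uniformly monotone with a Lipschitz Jacobian, and let $|\cdot|$ be the 2-norm. We study the solution of $g(u)=0$ by the iteration

$$(\sigma_kI+g'_k)x_k=-g_k,\qquad u_{k+1}=u_k+x_k, \tag{1.1}$$

where $g_k=g(u_k)$ and $g'_k=g'(u_k)$. Bank and Rose ([2]; [3], Section 4.3) showed that the shift $\sigma_k=\lambda|g_k|$, with $\lambda$ large, gives global convergence without any further damping. The price is a slow start: even for $g(u)=u$, halving a large residual $h$ takes on the order of $\lambda h$ steps. We ask how far the shift can be reduced.

Scale the monotonicity and Lipschitz constants to one. Let $h_*(\sigma)$ be the supremum of the numbers $h$ such that (1.1), with constant shift $\sigma$, converges for every $d$, every $g$, and every $u_0$ with $|g_0|\le h$. Elementary arguments, recalled in Sections 2 and 4.4, place $h_*(\sigma)$ between the orders $\sigma^{3/2}$ and $\sigma^2$. Our main result is

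$$c\,\sigma^{q}\le h_*(\sigma)\le\sigma^{q+o(1)}\quad(\sigma\to\infty),\qquad q=\frac{29+\sqrt{41}}{20}=1.7701\ldots. \tag{1.2}$$

Put $p_*=1/q=(29-\sqrt{41})/40$. The examples behind the right side of (1.2) show that any globally convergent rule which computes the shift from the residual norm needs $h^{p_*-o(1)}$ steps in the worst case. The left side gives a rule that reaches the region of quadratic convergence in $O(h^{p_*})$ steps. That rule holds the shift fixed until the residual has been halved.

Iteration (1.1) is also known as pseudo-transient continuation; Kelley and Keyes [8] prove convergence for sufficiently small initial time steps $1/\sigma_0$. When $g$ is the gradient of a convex function, Mishchenko [9] and Doikov and Nesterov [5] show that a shift proportional to $|g_k|^{1/2}$ suffices. Since $p_*>1/2$, that rule does not extend to nonsymmetric Jacobians, whatever the constant.

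For general monotone maps, the usual remedy is to follow the Newton step by a projection or extragradient step, as in Solodov and Svaiter [12] and Monteiro and Svaiter [10]. Recent anchored methods reach a residual $\epsilon$ in $\tilde O(\epsilon^{-2/5})$ evaluations ([14]; see also [7]). These are different iterations, and our lower bound does not apply to them. Without monotonicity, counts linear in $h$ are proved by Polyak and Tremba [11]. Yudin and Gasnikov [13] match them from below for methods of Gauss–Newton type on underdetermined systems.

Both halves of (1.2) concern the Taylor remainder $e_k$, which can undo the contraction supplied by monotonicity. Monotonicity also restricts $e_k$: it can be large only if $\langle g(v)-g(v'),v-v'\rangle$ is large on all segments $[v,v']$ close to the step. Those quantities are in turn sustained by the remainders, acting on another time scale. Balancing the two effects over all time scales leads to the equation $5\beta^2+\beta=2$, and $q=(3+\beta)/2$.

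Section 2 proves convergence, and Section 3 states the resulting algorithm. Section 4 constructs the periodic orbits. Section 5 records the limits of the results.

## 2. Shift Selection and Convergence.

We make two assumptions on the $C^1$ map $g$.

*Assumption A1:* $\langle g'(u)x,x\rangle\ge|x|^2$ for all $u,x\in\mathbb R^d$.

*Assumption A2:* $\|g'(u)-g'(v)\|\le|u-v|$ for all $u,v\in\mathbb R^d$.

If the constants are instead $\mu$ and $L$, pass to $(L/\mu^2)g(\mu u/L)$. The shift becomes $\sigma/\mu$ and the residual becomes $L|g|/\mu^2$.

Define

$$\Phi(u,v)=\langle g(u)-g(v),u-v\rangle\ge|u-v|^2,\qquad S_u(w)=\langle g'(u)w,w\rangle .$$

Let the shift be a constant $\sigma$, and put $e_k=g_{k+1}-g_k-g'_kx_k$. Then

$$g_{k+1}=e_k-\sigma x_k,\qquad|e_k|\le\tfrac12|x_k|^2,\qquad|x_k|\le|g_k|/(1+\sigma). \tag{2.1}$$

Expanding squares gives

$$|g_k|^2-|g_{k+1}|^2=2\sigma\Phi(u_k,u_{k+1})+|g'_kx_k|^2-|e_k|^2. \tag{2.2}$$

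If $|g_k|\le(1+\sigma)^{3/2}$, then $4|e_k|^2\le(1+\sigma)|x_k|^2\le\sigma|x_k|^2+|g'_kx_k|^2$. The last sum is at least $|g_k|^2/(1+\sigma)$ by Cauchy–Schwarz. Hence

$$|g_{k+1}|^2\le\Big(1-\frac{3}{4(1+\sigma)}\Big)|g_k|^2\qquad\text{if }|g_k|\le(1+\sigma)^{3/2}. \tag{2.3}$$

To go further we give up norm reduction and use three geometric lemmas. The first is in the spirit of Glaeser's inequality [6]. Antonakopoulos and Wright [1] also derive a curvature estimate from monotonicity, under higher smoothness.

In this section $X\lesssim Y$ means $X\le CY$ with an absolute constant, and $X\asymp Y$ means $X\lesssim Y\lesssim X$. In the proofs we may move a base point to $0$ and subtract a constant so that $g(0)=0$. We then write $\phi(v)=\langle g(v),v\rangle$ and $[v,w]=\langle g(v),w\rangle+\langle g(w),v\rangle$. By A1–A2,

$$[v,w]\le\phi(v)+\phi(w),\qquad\phi(sv)\le s\phi(v)\ \ (0\le s\le1),\qquad|\phi(v)-S_0(v)|\le\tfrac12|v|^3. \tag{2.4}$$

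**Lemma 2.1.** *Let $|x|,|y|\le r$, $|u-v|\le\delta$ and $|u+x-v-y|\le\delta$. Put $D=\Phi(v,v+y)$ and $e=g(u+x)-g(u)-g'(u)x$. Then, for every $w$,*

$$|\langle e,w\rangle|\lesssim\big(r\delta+(r^2D)^{2/5}\big)|w|+\big(r^2D\,S_u(w)\,|w|\big)^{1/3}. \tag{2.5}$$

*Proof.* Take $|w|=1$ and the base point $v=0$. Let $M=S_0(w)$ and $\tilde e=g(y)-g'(0)y$. Apply (2.4) to the pairs $sy$, $\pm aw$, with $0<s\le1$ and $a>0$. Since $|g(\pm aw)\mp ag'(0)w|\le a^2/2$, we obtain

$$\big|\langle g(sy)/s,w\rangle+\langle g'(0)w,y\rangle\big|\le\frac Da+\frac{Ma}s+\frac{a^2}{2s}+\frac{ra}2 .$$

Use this at $s$ and at $1$, together with $|g(sy)/s-g'(0)y|\le sr^2/2$. The result is

$$|\langle\tilde e,w\rangle|\lesssim sr^2+D/a+Ma/s+a^2/s+ra .$$

Let $E=(rD)^{1/2}+(r^2DM)^{1/3}$. If $0<E<r^2$, the choice $s=E/r^2$, $a=D/E$ gives $|\langle\tilde e,w\rangle|\lesssim E$. Otherwise this bound is trivial.

The integral form of the remainder gives $|e-\tilde e|\le3r\delta$. Also $M\le S_u(w)+\delta$ and $(r^2D\delta)^{1/3}\le r\delta+(rD)^{1/2}$. If $D\le r^3$, then $(rD)^{1/2}\le(r^2D)^{2/5}$ and (2.5) follows. If $D>r^3$, it follows from $|e|\le r^2/2$. □

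**Lemma 2.2.** *Let $z=u_+-2u+u_-$ and $\Psi=\Phi(u_-,u)+\Phi(u,u_+)+\Phi(u_-,u_+)$. Then $S_u(z)\lesssim\Psi+\Psi^{1/2}|z|^{3/2}$.*

*Proof.* Put $v(s)=(u_++u_--sz)/2$, so that $v(1)=u$, and let $f(s)=\frac12\langle g(u_+)+g(u_-)-2g(v(s)),z\rangle$. Expansion gives

$$0\le\Phi(u_-,v(s))+\Phi(v(s),u_+)=\tfrac12\Phi(u_-,u_+)+sf(s).$$

Taking $s=1$ and $s=1/2$ shows that $f(1)-f(1/2)\le\Psi$. The derivative $f'(s)=S_{v(s)}(z)/2$ is nonnegative and has Lipschitz constant $|z|^3/4$. Thus $f'(1)\le\Psi/a+a|z|^3/8$ for $0<a\le1/2$. Now optimize in $a$. □

By (2.4), shortening a segment by a factor $\theta$ multiplies $\Phi$ by at most $\theta$. The next lemma improves this factor to $\theta^2$, up to errors controlled by two longer segments.

**Lemma 2.3.** *Let $V=\tau U+b$ with $0<\tau\le1/4$. Given $u$ and $z$, put $D_0=\Phi(u,u+U)+\Phi(u,u-U+z)$, $D_1=\Phi(u,u+V)$ and $\zeta=|b|+\tau|z|$. Then, for $0<\theta\le1$,*

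$$\Phi(u,u+\theta V)\lesssim\theta^2D_1+\theta\tau D_0+\theta^{3/2}D_1^{1/2}\zeta^{3/2}. \tag{2.6}$$

*Proof.* Take the base point $u=0$ and let $W=z-U$. For every $v$,

$$[v,U]+[v,W]+[-v,U]+[-v,W]=\langle g(v)+g(-v),z\rangle\ge-|z||v|^2 .$$

Bounding the last three brackets by (2.4) yields

$$[v,U]\ge-2D_0-3S_0(v)-\big(|z|+\tfrac32|v|\big)|v|^2. \tag{2.7}$$

For $\alpha>0$, expansion gives

$$[V,\alpha b]=\alpha\big(\phi(V)-\tau[V,U]+\tau^2\phi(U)\big)+\tau[\alpha b,U]+\phi(\alpha b)/\alpha .$$

Apply (2.4) to $[V,\alpha b]$, $[V,U]$ and $\phi(\alpha b)$, and apply (2.7) to $[\alpha b,U]$. For $\alpha\in\{1/2,2\}$ this gives

$$\big(\alpha(1-\tau)-1\big)\phi(V)+(\alpha-\alpha^2-3\tau\alpha^2)S_0(b)\le C(\tau D_0+\zeta^3).$$

The two values of $\alpha$ yield, respectively,

$$S_0(b)\lesssim\phi(V)+\tau D_0+\zeta^3,\qquad\phi(V)\lesssim S_0(b)+\tau D_0+\zeta^3 .$$

Apply the second inequality to $\theta V=\theta\tau U+\theta b$, and then the first to $V$. We get $\phi(\theta V)\lesssim\theta^2D_1+\theta\tau D_0+\theta^2\zeta^3$. Since also $\phi(\theta V)\le\theta D_1$, the last term may be replaced by $\min(\theta^2\zeta^3,\theta D_1)\le\theta^{3/2}D_1^{1/2}\zeta^{3/2}$. □

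We now fix

$$\beta=\frac{\sqrt{41}-1}{10}=0.5403\ldots,\qquad\gamma=\frac\beta{1+\beta}=0.3507\ldots,\qquad q=\frac{3+\beta}2 .$$

The equation $5\beta^2+\beta=2$ is equivalent to

$$\beta\gamma=1-\tfrac32\beta. \tag{2.8}$$

Let $H=|g_0|>0$, and define $r$, $\eta$, $K_0$ and $\Pi_K$ by

$$r=\frac{2H}\sigma=\eta\,\sigma^{(1+\beta)/2},\qquad K_0=\lceil\sigma^{(2-\beta)/8}\rceil,\qquad\Pi_K=\max(1,K_0/K)^{2\beta}.$$

Note that $K^2\Pi_K$ increases with $K$. For $\sigma\ge1$ and $\eta\le1$,

$$K_0r\lesssim\eta\sigma,\qquad K_0^2r\lesssim\eta\sigma^{1+\beta/4},\qquad K_0^4r\lesssim\sigma^{3/2}. \tag{2.9}$$

Suppose that

$$n\le5\sigma\qquad\text{and}\qquad|g_k|\le2H\quad(0\le k<n), \tag{2.10}$$

so that $|x_k|\le r$ for $k<n$. As is classical for monotone evolutions [4], we compare the trajectory with its time shifts. For an integer lag $K\ge1$ put

$$U^K_k=u_{k+K}-u_k,\quad\Phi^K_k=\Phi(u_k,u_{k+K}),\quad y^K_k=x_{k+K}-x_k,\quad z^K_k=U^K_k-U^K_{k-K}=\sum_{i=1}^Ky^K_{k-i}.$$

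Each sequence is defined for those $k$ for which it involves only $u_0,\dots,u_n$. Write $\|f\|_p=(\sigma^{-1}\sum_k|f_k|^p)^{1/p}$. The total mass of this measure is at most $6$, so Hölder's inequality gives $\|f\|_p\lesssim\|f\|_{p'}$ for $4/5\le p\le p'$. Finally, let

$$E_K=\frac{\|\Phi^K\|_1+\sigma\|y^K\|_2^2}{K^2r^2},\qquad P_K=\frac1\sigma\sum_{K\le k<n-K}|\langle e_k,z^K_{k+1}\rangle| .$$

**Proposition 2.4.** *There are absolute constants $\sigma_1$ and $\eta_1>0$ such that, if $\sigma\ge\sigma_1$, $\eta\le\eta_1$ and (2.10) holds, then for all $K\ge1$*

$$E_K\lesssim\Pi_K,\qquad P_K\lesssim\eta^{1/3}K^2r^2\Pi_K .$$

*Proof.* Let $A=\max(1,\sup_KE_K/\Pi_K)$. This is finite because $E_K=0$ for $K>n$. For $0\le i<K$, the vector $x_{k+i}-U^K_k/K$ is an average of differences of steps at lags less than $K$. Hence, with norms taken over $k$,

$$\|y^K\|_2,\quad\|x_{k+i}-U^K_k/K\|_2,\quad\|z^K\|_2/K\quad\text{are at most}\quad Kr(A\Pi_K/\sigma)^{1/2}. \tag{2.11}$$

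Fix $K\le n$. We omit the superscript $K$ and write $\Pi=\Pi_K$.

*Step 1: an energy inequality.* By (2.1), for $1\le k\le n-K$,

$$g_{k+K}-g_k=e_{k+K-1}-e_{k-1}-\sigma(U_k-U_{k-1}).$$

Take the inner product with $U_k$, sum over $1\le k\le l$, and collect the terms containing each $e_k$. At most $2K$ terms remain unpaired, and each is at most $Kr^3/2$. Thus, for $0\le l\le n-K$,

$$\frac\sigma2|U_l|^2+\sum_{k=1}^l\Big(\Phi_k+\frac\sigma2|y_{k-1}|^2\Big)\le\frac\sigma2|U_0|^2+\sigma P_K+K^2r^3. \tag{2.12}$$

Since $\Phi_0\lesssim\sigma Kr^2$ and $r\le\sigma$, it follows that

$$E_K\lesssim1+P_K/(K^2r^2). \tag{2.13}$$

*Step 2: comparison segments.* Put $K_*=\min(K,K_0)$ and

$$K'=\Big\lceil K_0\Big(\frac{K_0}{K_*\sigma^{1/4}}\Big)^\gamma\Big\rceil,\quad\tau=\frac{K'}{K_0},\quad\Pi'=\tau^{-2\beta},\quad m=\Big\lceil\frac{K_0}{\Pi'}\Big\rceil,\quad\theta=\frac m{K'} .$$

We have $\sigma^{-\gamma/4}\le\tau\lesssim\sigma^{-\beta\gamma/8}$. For large $\sigma$, therefore, $\tau\le1/4$, $\Pi'=\Pi_{K'}$, and both rounded quantities exceed one. Since $2\beta>1$, we also have $m\le K'$. The definitions and (2.8) give

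$$\theta\asymp\frac1{\tau\Pi'},\qquad\tau^{1+\beta}\asymp\Pi^{1/2}\sigma^{-\beta/4},\qquad\Pi'\asymp\sigma^{1/2-3\beta/4}(K_*/K_0)^{2-3\beta}. \tag{2.14}$$

Consider a step $k$ with $K_0+m\le k\le n-K_0$ and an offset $0\le l<m$. Let $j=k-l$ and $V_j=U^{K'}_j$. We compare step $k$ with the segment from $u_j+lV_j/K'$ to $u_j+(l+1)V_j/K'$. Let $D_{k,l}$ be the value of $\Phi$ at these two endpoints. Lemma 2.1 applies to $e_k$ with $D=D_{k,l}$ and

$$\delta_{k,l}=\sum_{i<m}|x_{j+i}-V_j/K'| .$$

For the other steps, at most $3K_0$ in number, (2.5) holds trivially with $\delta_{k,l}=r$ and $D_{k,l}=0$. In norms involving $\delta$ or $D$ we also average over $l$.

By (2.11), (2.14) and (2.9),

$$\|\delta\|_2\lesssim mK'r\Big(\frac{A\Pi'}\sigma\Big)^{1/2}+r\Big(\frac{K_0}\sigma\Big)^{1/2}\lesssim\eta(A\sigma\Pi)^{1/2}. \tag{2.15}$$

Here we used $mK'\Pi'^{1/2}\asymp K_0^2\tau^{1+\beta}$.

For fixed $j$, telescoping shows that the mean of $\Phi$ over the $m$ segments is $m^{-2}\Phi(u_j,u_j+\theta V_j)$. By concavity,

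$$\|D\|_{4/5}\le m^{-2}\|\Phi(u_j,u_j+\theta V_j)\|_{4/5},$$

where $K_0\le j\le n-K_0$. Apply Lemma 2.3 with $U=U_j^{K_0}$, $z=z_j^{K_0}$ and $b=\sum_{i<K'}(x_{j+i}-U/K_0)$. By (2.11) and (2.9),

$$\|D_0\|_1\lesssim AK_0^2r^2,\qquad\|D_1\|_1\le A\Pi'K'^2r^2,\qquad\|\zeta\|_2^3\lesssim(K'K_0r)^3(A/\sigma)^{3/2}\lesssim A^{3/2}\tau K'^2r^2 .$$

Hölder's inequality gives $\|D_1^{1/2}\zeta^{3/2}\|_{4/5}\le\|D_1\|_1^{1/2}\|\zeta\|_2^{3/2}$. After division by $m^2$, the three terms of (2.6) therefore contribute at most constant multiples of $A\Pi'r^2$, $A\Pi'r^2$ and $A^{5/4}\tau\Pi'r^2$. Hence

$$\|D\|_{4/5}\lesssim A^{5/4}\Pi'r^2. \tag{2.16}$$

*Step 3: the remainders.* Write $z_{k+1}=z_k+\Delta_k$, where $\Delta_k=y_k-y_{k-K}$. Since $S_{u_k}$ is a positive quadratic form, A2 gives

$$S_{u_k}(\Delta_k)\le2S_{u_k}(z_k)+2S_{u_{k+1}}(z_{k+1})+2r|z_{k+1}|^2 .$$

Let $\bar z_k=|z_k|+|z_{k+1}|$. Let $\bar\Psi_k$ be the sum of the quantities $\Psi$ of Lemma 2.2 for the triples $(u_{i-K},u_i,u_{i+K})$, $i=k,k+1$. Apply (2.5) with $w=z_k$ and $w=\Delta_k$, and then Lemma 2.2. For every offset $l$,

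$$|\langle e_k,z_{k+1}\rangle|\lesssim r\delta\bar z+(r^2D)^{2/5}\bar z+(r^2D)^{1/3}\Big\{(\bar\Psi\bar z)^{1/3}+\bar\Psi^{1/6}\bar z^{5/6}+(r\bar z^2|\Delta|)^{1/3}\Big\}. \tag{2.17}$$

Put $T=K^2r^2\Pi$ and $Z=T/(r\sqrt{\sigma\Pi})$. Since $\Pi_{2K}\le\Pi$,

$$\|\bar\Psi\|_1\lesssim AT,\qquad\|\bar z\|_2\lesssim A^{1/2}Z,\qquad\|\Delta\|_2\lesssim A^{1/2}Z/K .$$

The last relation in (2.14) gives

$$a_1:=\frac{r\Pi'}{K_*^2\Pi^{3/2}\sigma^{1/2}}\lesssim\eta,\qquad a_2:=\frac{r^{3/2}\Pi'}{\sigma^{5/4}}\lesssim\eta^{3/2}.$$

Apply Hölder's inequality to the five terms of (2.17). Use the exponent $4/5$ for $D$, the exponent $1$ for $\bar\Psi$, and the exponent $2$ for $\delta$, $\bar z$ and $\Delta$. The reciprocal exponents sum to $1,1,\frac{11}{12},1,\frac{11}{12}$, and these are also the resulting powers of $A$. By (2.15) and (2.16), the five 1-norms are at most $CA$ times

$$\eta T,\qquad(r^4\Pi')^{2/5}Z\le a_2^{2/5}T,\qquad(r^4\Pi'TZ)^{1/3}\le a_1^{1/3}T,$$

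$$(r^4\Pi')^{1/3}T^{1/6}Z^{5/6}\le a_2^{1/3}T,\qquad(r^5\Pi'Z^3/K)^{1/3}\le(a_1K_0r/\sigma)^{1/3}T .$$

Therefore $P_K\lesssim\eta^{1/3}AT$. By (2.13), $A\le C+C\eta^{1/3}A$. For small $\eta$ this gives $A\lesssim1$, and both assertions follow. □

**Theorem 2.5.** *There is an absolute constant $c\in(0,1]$ with the following property. Assume A1–A2, let the shift be a constant $\sigma\ge1$, and let $|g_0|\le c\sigma^q$. Then $|g_k|\le2|g_0|$ for all $k\le5\sigma$, and $|g_k|\le|g_0|/2$ for some $k\le5\sigma$. In particular, $u_k$ converges to the root of $g$.*

*Proof.* We may enlarge $\sigma_1$. For $\sigma<\sigma_1$ the two estimates follow from (2.3) if $c\le\sigma_1^{3/2-q}$. So let $\sigma\ge\sigma_1$, note that $\eta\le2c$, and put $G_k=|g_k|/H$. Assuming (2.10), we show that $G_n\le2$.

By (2.2), $G_{k+1}^2\le G_k^2+(r/\sigma)^2$ for $k<n$. With $W=\lceil K_0^2/\eta\rceil$, (2.9) gives

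$$G_{k+i}^2\le G_k^2+C\eta\qquad(0\le i\le2W,\ k+i\le n). \tag{2.18}$$

This settles the case $n\le2W$.

If $n\ge K_0$, define for $0\le k\le n-K_0$

$$F_k=\frac{2|U_k^{K_0}|}{K_0r},\qquad b_k=\frac2r\big|x_k-U^{K_0}_k/K_0\big| .$$

By (2.1) and (2.11), with $A\lesssim1$,

$$G_{k+1}\le F_k+b_k+r/\sigma,\qquad\sum_kb_k^2\lesssim K_0^2 . \tag{2.19}$$

Also $F_0\le\max_{k<K_0}G_k\le1+C\eta$. Insert Proposition 2.4 and $\Phi_k\ge|U_k|^2$ in (2.12), with $K=K_0$. This gives

$$F_l^2+\frac2\sigma\sum_{k=1}^lF_k^2\le1+C\eta^{1/3}. \tag{2.20}$$

If $n>2W$, one of the last $W$ indices $k\le n-K_0$ has $b_k^2\lesssim\eta$. Then (2.18)–(2.20) give $G_n\le1+C\eta^{1/3}\le2$. By induction, $G_n\le2$ for all $n\le5\sigma$.

Now take $n=\lfloor5\sigma\rfloor$. There are at least $4\sigma$ indices $1\le k\le n-K_0$. By (2.19) and (2.20), the root mean square of $G_{k+1}$ over these indices is at most

$$\big((1+C\eta^{1/3})/8\big)^{1/2}+CK_0\sigma^{-1/2}+r/\sigma<\tfrac12 .$$

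So some residual is at most $H/2$. Repeating the argument from that iterate shows that $g_k\to0$. By A1, $|u_k-u_l|\le|g_k-g_l|$, so the iterates converge to the root. □

## 3. Algorithm.

Theorem 2.5 suggests holding the shift fixed until the residual has been halved. The following procedure uses one evaluation of $g$ and $g'$ and one linear solve per step. It rejects no steps.

**Algorithm Stage**

(1) input $u_0$, $\lambda>0$, $p>0$; $k\leftarrow0$

(2) $H\leftarrow|g_k|$

(3) if $H\le1$, then $\sigma\leftarrow0$; else $\sigma\leftarrow\lambda H^p$

(4) compute $u_{k+1}$ from (1.1); $k\leftarrow k+1$

(5) if the required accuracy has been reached, return

(6) if $|g_k|\le H/2$, go to (2); else go to (4)

**Corollary 3.1.** *Assume A1–A2, and let $p\ge p_*$ and $\lambda\ge c^{-p_*}$. From any $u_0$ with $|g_0|=h>1$, Algorithm Stage reaches line (3) with $H\le1$ within $16\lambda h^p$ steps. From then on, $|g_{k+1}|\le|g_k|^2/2$.*

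*Proof.* A stage with $H>1$ has $\sigma\ge1$ and $H\le c\sigma^q$. By Theorem 2.5 it lasts at most $5\lambda H^p$ steps. The total is at most $5\lambda h^p/(1-2^{-p})\le16\lambda h^p$. The last assertion is (2.1) with $\sigma=0$. □

## 4. Examples.

We now show that the exponents in Sections 2 and 3 cannot be improved.

**Theorem 4.1.** *For every $\varepsilon>0$ there are $d$ and $\sigma_0$ with the following property. For all $\sigma\ge\sigma_0$ and $h\ge\sigma^{q+\varepsilon}$, there is a $C^\infty$ map $g$ on $\mathbb R^d$ satisfying A1–A2 for which (1.1), with shift $\sigma$, has a periodic orbit with $|g_k|=h$ for all $k$.*

The orbit travels round a large circle while executing several smaller and faster rotations. Each rotation is sustained by a local change of the Jacobian at the iterates. To preserve monotonicity, these changes need a large derivative of $g$ along the circle. We create that derivative in nested tubes, using the faster rotations themselves.

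In Sections 4.1–4.3, constants may depend on $\varepsilon$. The symbols $O$ and $o$ refer to $\sigma\to\infty$, uniformly in position and in the parameter $r$ below.

### 4.1. Parameters and Coordinates.

We may assume $\varepsilon\le1/10$. Let $J=\lceil2/\varepsilon\rceil$ and $\nu_j=j\gamma/(2J)$ for $0\le j\le J$. The spacing of the $\nu_j$ is less than $\varepsilon/8$. With $a=(2+\beta)/4$, put

$$\kappa_j=\sigma^{a+\nu_j},\quad s_j=\sigma^{\beta\nu_j},\quad w_j=(\sigma s_j)^{1/2},\quad Q_j=\frac{\sigma^{3a/2+\varepsilon/4}}{(\log\sigma)^j},$$

and let $r$ be any number with $r\ge\sigma^{(1+\beta+\varepsilon)/2}$. With $N=\lceil\sqrt\sigma\rceil$, define

$$\vartheta_0=\frac{2\pi}N,\quad R_0=\frac r{\vartheta_0},\qquad\vartheta_j=\lceil\sqrt{\kappa_j}\rceil\vartheta_0,\quad\rho_j=\frac{r\sqrt{s_j}}{\vartheta_j},\quad R_j=\frac{\rho_j}{\sqrt{\kappa_j}}\quad(j\ge1).$$

Thus $R_0\asymp rw_0$. For $j\ge1$ we have $\vartheta_j\asymp(\kappa_j/\sigma)^{1/2}$ and $\kappa_jR_j\asymp rw_j$.

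For $0\le j\le J$, let $l=l(j)$ be the least index with $\nu_l\ge\gamma(\frac12-\nu_j)$. In particular, $l(0)=J$. Using $(1+\beta)\gamma=\beta$ and (2.8), we find

$$s_{j-1}r/\vartheta_j\gtrsim\sigma^{3a/2+(\beta-1/2)\nu_j+3\varepsilon/8}\ \ (j\ge1),\qquad w_j(\kappa_ls_l)^{1/2}\le\sigma^{3a/2+\varepsilon/8},$$

$$w_j^3/\kappa_j=\sigma^{1-\beta/4-\beta\gamma\nu_j},\qquad s_lr\ge\sigma^{1-\beta/4-\beta\gamma\nu_j+\varepsilon/2}.$$

Here $\beta>1/2$, $3a/2=0.952\ldots$ and $1-\beta/4=0.864\ldots$. It follows that each of

$$\frac{Q_0\vartheta_j}{s_{j-1}r}\ \ (j\ge1),\quad\frac{w_j(\kappa_ls_l)^{1/2}}{Q_0},\quad\frac{w_j^3}{\kappa_js_lr},\quad\frac{w_j^3}{\kappa_jQ_0},\quad\frac{Q_0}\sigma,\quad\frac{Q_0\sqrt{\kappa_0}}{R_0} \tag{4.1}$$

is $O(\sigma^{-\varepsilon/8})$. These ratios remain $o(1)$ after multiplication by any fixed power of $\log\sigma$. We also have

$$s_j\le\kappa_j\le\sigma,\qquad w_j=o(r),\qquad w_j^2/\kappa_j=o(\kappa_0),\qquad\kappa_0^2=O(R_0),\qquad\sigma=o(R_0). \tag{4.2}$$

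We work in $\mathbb C^{J+1}=\mathbb R^{2J+2}$ with the real inner product. The orbit will be

$$u_k=\Gamma(kr),\qquad\Gamma_j(\xi)=R_je^{i\vartheta_j\xi/r}\quad(0\le j\le J).$$

It has period $N$, and its steps $x_k=u_{k+1}-u_k$ satisfy $|x_k|\asymp r$.

For a point $v=(v_0,\dots,v_J)$ with $v_0\ne0$, let $\mathbf n=v_0/|v_0|$ and $\mathbf t=i\mathbf n$, regarded as vectors in the $0$-th coordinate plane. Define

$$\xi=R_0\arg v_0\pmod{Nr},\qquad z_0=\sqrt{\kappa_0}\,(|v_0|-R_0),$$

$$z_j=\sqrt{\kappa_j}\,(v_j-\Gamma_j(\xi)),\qquad\zeta_j=-\langle z_j,ie^{i\vartheta_j\xi/r}\rangle\qquad(j\ge1).$$

Put $Z_j=|(z_0,\dots,z_j)|$. The tubes $\Omega_j=\{Z_j\le Q_j/\sqrt{s_j}\}$ decrease with $j$. On $\Omega_0$ we have $|v_0|/R_0=1+o(1)$.

We write $\partial_\xi$ for differentiation with $|v_0|,v_1,\dots,v_J$ fixed, and $\nabla$ for the gradient in $(z_0,\dots,z_J)$ with $\xi$ fixed. Then $\partial_\xi z_0=0$, and for $j\ge1$

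$$|\partial_\xi z_j|=\sqrt{s_j},\qquad|\partial_\xi\zeta_j-\sqrt{s_j}|\le\sqrt{s_j}\,|z_j|/\rho_j. \tag{4.3}$$

### 4.2. The Tangential Term.

Fix a smooth even function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $\psi(s)=\int_0^s\chi$, so that $|\psi|\le2$. With $c_0=1/(20J)$, define

$$f_j=c_0Q_j\,\psi\Big(\frac{\sqrt{s_j}\,\zeta_j}{Q_j}\Big)\,\chi\Big(\frac{4|z_j|}{\rho_j}\Big)\,\chi\Big(\frac{2\sqrt{s_{j-1}}\,Z_{j-1}}{Q_{j-1}}\Big)\qquad(1\le j\le J),$$

$$b_j=\frac{w_j^3\log\sigma}{\kappa_j}\,\chi\Big(\frac{2\sqrt{s_l}\,Z_l}{Q_l}\Big)\sum_{k\in\mathbb Z}\psi\Big(\frac{\xi-kr}{4w_j}\Big)\chi\Big(\frac{5(\xi-kr)}r\Big)\qquad(0\le j\le J,\ l=l(j)).$$

Let $f=\sum f_j+\sum b_j$. This function is smooth and supported in $\Omega_0$, and it vanishes at every $u_k$. It is invariant under the rotation $\Theta=\operatorname{diag}(e^{i\vartheta_j})$, which takes $u_k$ to $u_{k+1}$.

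Let $\chi_j$ be the product of the three factors following $c_0Q_j$ in $f_j$, with $\psi$ replaced by $\chi$. By (4.1), $\chi_j=1$ on $\Omega_j$. The function $f_j$ is supported in $\Omega_{j-1}$, and there (4.3) and (4.1) give

$$\partial_\xi f_j\ge\tfrac12c_0s_j\chi_j-O\Big(\frac{Q_j\vartheta_j}r+\frac{s_{j-1}}{\log\sigma}\Big)=\tfrac12c_0s_j\chi_j-o(s_{j-1}),$$

$$|\nabla f_j|\le c_0\sqrt{s_j}\,\chi_j+O\Big(\frac{Q_j}{\rho_j}+\frac{\sqrt{s_{j-1}}}{\log\sigma}\Big)=c_0\sqrt{s_j}\,\chi_j+o(\sqrt{s_{j-1}}).$$

Let $B_j$ be the union of the $N$ disjoint balls of radius $2w_j$ about the points $u_k$. In the ball about $u_k$ we have $|\xi-kr|\le4w_j$ and $Z_l=O(w_j\sqrt{\kappa_l})=o(Q_l/\sqrt{s_l})$. So $B_j\subset\Omega_l$, and both cutoffs in $b_j$ equal one there.

The function $b_j$ is supported in $\Omega_l$. Differentiating its cutoffs in $\xi$ produces terms of size $O\big(w_j^3\kappa_j^{-1}(1/r+s_l/Q_l)\log\sigma\big)$. By (4.1), on $\Omega_l$,

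$$\partial_\xi b_j\ge\frac{w_j^2\log\sigma}{4\kappa_j}\,1_{B_j}-o(s_l),\qquad|\nabla b_j|=o(\sqrt{s_l}).$$

Put

$$X=1+\sum_{j\ge1}s_j\chi_j,\qquad M=\sum_{j\ge0}\frac{w_j^2}{\kappa_j}\,1_{B_j}.$$

Since $s_j\le X$ on $\Omega_j$ for every $j\ge0$, summation gives

$$\partial_\xi f\ge\tfrac12c_0(X-1)-o(X)+\tfrac14M\log\sigma,\qquad|\nabla f|^2\le\big(2Jc_0^2+o(1)\big)X. \tag{4.4}$$

We also need bounds on derivatives with respect to $v$. On $\Omega_0$, the functions $\xi$ and $z_j/\sqrt{\kappa_j}$ have first derivatives $O(1)$ and second derivatives $O(1/r)$. So does $\zeta_j/\sqrt{\kappa_j}$ where $|z_j|\le\rho_j/2$.

In $f$, these functions enter fixed smooth profiles after multiplication by factors of the order of $\sqrt{\kappa_js_j}/Q_j$, $\sqrt{\kappa_j}/\rho_j$, $1/w_j$ or $1/r$. All these factors are $O(\sigma^{-1/2})$. For the first, use the second ratio in (4.1) with $j=0$ and $l=J$. The second factor is at most the first, by the first ratio in (4.1). The amplitudes of $f_j$ and $b_j$ are $O(\sigma)$. Hence

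$$f=O(\sigma),\qquad f'=O(\sqrt\sigma),\qquad f''=O(1). \tag{4.5}$$

### 4.3. Proof of Theorem 4.1.

Let $\mathcal A=\operatorname{diag}(4-i\omega_0,\ \kappa_1-i\omega_1,\dots,\kappa_J-i\omega_J)$, and define

$$g(v)=\mathcal Av+\psi\Big(\frac{\kappa_0(|v_0|-R_0)}{R_0}\Big)v_0+f(v)\,\mathbf t+\sum_{j=0}^Jp_j(v), \tag{4.6}$$

$$p_j(v)=\sum_{k=0}^{N-1}\frac{\langle v-u_k,x_k\rangle}{|x_k|^2}\,\chi\Big(\frac{|v-u_k|}{w_j}\Big)\,\Theta^kd_j .$$

The second term of (4.6) lies in the $0$-th plane and is linear near $v_0=0$, so $g$ is smooth. It remains to choose the real numbers $\omega_j$ and the vectors $d_j$, where $d_j$ lies in the $j$-th plane and $d_0$ is real.

*The orbit.* The last three terms of (4.6) vanish at each $u_k$, and $p_j'(u_0)x_0=d_j$. Since $g$ commutes with $\Theta$, it suffices to satisfy (1.1) at $k=0$. There it reads

$$\sigma x_0+\mathcal Au_1+\kappa_0\langle x_0,\mathbf n\rangle\mathbf n+(f'(u_0)x_0)\,\mathbf t+\sum_jd_j=0. \tag{4.7}$$

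For $j\ge1$, the $j$-th component of (4.7) holds with

$$\omega_j=\sigma\sin\vartheta_j,\qquad d_j=-R_je^{i\vartheta_j}\big(\kappa_j+\sigma(1-\cos\vartheta_j)\big).$$

For $j=0$, write $\omega_0=\sigma\sin\vartheta_0+\tilde\omega$. The component is

$$R_0e^{i\vartheta_0}\big(4+\sigma(1-\cos\vartheta_0)-i\tilde\omega\big)-\kappa_0R_0(1-\cos\vartheta_0)+i\,f'(u_0)x_0+d_0=0 .$$

By (4.5), $f'(u_0)x_0=O(R_0)$. The imaginary part therefore determines $\tilde\omega=O(1)$, and the real part determines $d_0=O(R_0)$.

Thus $|d_j|=O(rw_j)$ for all $j$, so $p_j'=O(w_j)$ and $p_j''=O(1)$. Moreover $|g(u_k)|=|\mathcal Au_0|\asymp\sigma r$.

*Monotonicity.* Let $y=(y_0,\dots,y_J)$ be any vector. Write $y_0=y_n\mathbf n+y_t\mathbf t$ and

$$Y^2=\kappa_0y_n^2+\sum_{j\ge1}\kappa_j|y_j|^2 .$$

Since $\psi\ge-2$ and $\psi'\ge0$, the first two terms of (4.6) contribute at least $2|y|^2$ to $\langle g'(v)y,y\rangle$. Outside $\Omega_0$ there are no other terms. On $\Omega_0$, the last ratio in (4.1) shows that $\psi'=1$ in the second term. There the first two terms contribute at least

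$$2y_t^2+\tfrac12Y^2. \tag{4.8}$$

The term $f\mathbf t$ contributes at least

$$\frac{R_0}{|v_0|}(\partial_\xi f)\,y_t^2-|\nabla f|\,|y_t|\,Y-\frac{|f|}{|v_0|}\,|y_ty_n| .$$

Use $|\nabla f||y_t|Y\le2|\nabla f|^2y_t^2+Y^2/8$ and (4.4), noting that $4Jc_0^2=c_0/5<c_0/2$. For large $\sigma$ this contribution is at least

$$\big(\tfrac15M\log\sigma-c_0\big)y_t^2-\tfrac18Y^2-o(|y|^2). \tag{4.9}$$

The term $p_j$ is supported in $B_j$. For $j\ge1$ it contributes $O(w_j|y_j||y|)$. For $j=0$ it contributes $O(w_0|y_n||y|)+o(|y|^2)$, because $\mathbf n$ varies by $O(w_0/R_0)$ in each ball and $w_0^2=o(R_0)$. In either case the contribution is

$$O\big(w_j\kappa_j^{-1/2}\,Y\,(|y_t|+\kappa_0^{-1/2}Y)\big)+o(|y|^2).$$

By (4.2) and Young's inequality, the $p_j$ together contribute at least

$$-O(M)\,y_t^2-\tfrac18Y^2-o(|y|^2). \tag{4.10}$$

Adding (4.8)–(4.10), we obtain for large $\sigma$

$$\langle g'(v)y,y\rangle\ge(2-c_0)y_t^2+\tfrac14Y^2-o(|y|^2)\ge|y|^2 .$$

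This is A1.

*Scaling.* The second term of (4.6) has second derivative $O(\kappa_0^2/R_0)=O(1)$. Together with (4.5), (4.2) and $p_j''=O(1)$, this shows that $g'$ has a Lipschitz constant $L_0$ depending only on $\varepsilon$.

The map $L_0g(v/L_0)$ therefore satisfies A1–A2. It has the periodic orbit $L_0u_k$, with residual $L_0|\mathcal Au_0|\asymp\sigma r$. This residual is continuous and unbounded in $r$, and it is $O(\sigma^{q+\varepsilon/2})$ at the least admissible $r$. For large $\sigma$ it therefore takes every value $h\ge\sigma^{q+\varepsilon}$. □

### 4.4. Shift Rules.

Small shifts are excluded by a scalar example. Given $\sigma\ge0$ and $h\ge8(1+\sigma)^2$, put $R=h/(2+2\sigma)$, and let $g$ be the odd function with

$$g'(u)=1+2(1+2\sigma)\max(0,1-|u|/R). \tag{4.11}$$

Then A1–A2 hold, $g(R)=h$, and (1.1) interchanges $R$ and $-R$.

**Corollary 4.2.** *Let $\Sigma:(0,\infty)\to[0,\infty)$ be any function. Let the shift in (1.1) be either $\Sigma(|g_k|)$ or $\Sigma(H)$, with $H$ updated as in Algorithm Stage. Suppose that the method converges from every starting point for every map satisfying A1–A2, in every dimension. Then*

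$$\Sigma(h)\ge h^{p_*-o(1)}\qquad(h\to\infty),$$

*and on $g(u)=u$ the method needs at least $h^{p_*-o(1)}$ steps to halve a residual $h$. In particular, for $0<p<p_*$ and any $\lambda>0$, both Algorithm Stage and the rule $\sigma_k=\lambda|g_k|^p$ have nonconvergent periodic orbits in this class.*

*Proof.* Fix $\varepsilon>0$. Suppose that $\sigma=\Sigma(h)\le h^{1/(q+\varepsilon)}$ for some $h\ge8(1+\sigma_0)^2$. If $\sigma\ge\sigma_0$, Theorem 4.1 gives a periodic orbit with constant residual $h$. If $\sigma<\sigma_0$, (4.11) gives one. Along this orbit either rule uses the constant shift $\sigma$, so the method does not converge. This proves the first and last assertions.

On $g(u)=u$, a step multiplies the residual by $\sigma_k/(1+\sigma_k)\ge e^{-1/\sigma_k}$, which gives the step count. □

## 5. Concluding Remarks.

*Remark R1:* The square root rule already fails in the plane. In Sections 4.1–4.3 keep only the index $j=0$, omit the $f_j$, and take $c_0=0$, $l(0)=0$, $\kappa_0=\sigma^{2/3}$, $Q_0=\sigma^{9/10}$ and $r\ge\sigma^{5/6+\varepsilon/2}$. Conditions (4.1) and (4.2) still hold. The proof gives planar periodic orbits for large $\sigma$ and all $h\ge\sigma^{11/6+\varepsilon}$, and hence for every rule $\sigma_k=\lambda|g_k|^p$ with $0<p<6/11$. We have not determined the critical exponent in any fixed dimension $d\ge2$.

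*Remark R2:* Theorem 2.5 uses a shift that is constant within each stage. For the rule $\sigma_k=\lambda|g_k|^p$, updated at every step, we have proved that $p\ge p_*$ is necessary, but not that it is sufficient down to $p_*$.

*Remark R3:* The results concern full steps and the 2-norm, with A1–A2 imposed on the whole space. We leave open whether the factor $\sigma^{o(1)}$ in (1.2) can be removed, and how the threshold changes when the step length $t_k<1$ of [3] is used as well.
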